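# Listing the parameters of mixtures of product distributions: the exact exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feldman, O'Donnell and Servedio learn a mixture of $k$ product distributions over $\{0,1\}^n$ by first listing $(n/\epsilon)^{O(k^3)}$ candidates. One candidate is $\epsilon$-close to the true weights and to the means of all components of weight at least $\epsilon$. For every fixed $k$ we determine the best possible exponents for such a list. A list of length $O(n^{k-1}\epsilon^{-D(k)})$ can be found in polynomial time, where
$$D(k)=k\lceil\log_2k\rceil+k-2^{\lceil\log_2k\rceil},$$
and neither exponent can be lowered, even with unlimited samples and time. The original procedure needs only pairwise independence within components. Under that weaker assumption the optimal length is $\Theta(n^{k-1}\epsilon^{-(k-1)(k+2)/2})$. The main step is a sharp bound on non-identifiability: for any $n$, the representations of one distribution as a mixture of $k$ binary product distributions with positive weights form a set of dimension at most $D(k)$.

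## 1 Introduction

**1.1 Framework and motivation.** Let $\mathbf Z$ be a mixture of distributions $\mathbf X^1,\dots,\mathbf X^k$ over $\{0,\dots,b-1\}^n$. Its *parameters* are the mixing weights $\pi^i$ and the probabilities $p^i_{j,\ell}=\Pr[\mathbf X^i_j=\ell]$. In the *product model*, each $\mathbf X^i$ has mutually independent coordinates. In the *pairwise model*, its coordinates need only be pairwise independent. Unless stated otherwise, $b=2$.

Different parameters can generate the same distribution, so without further assumptions no algorithm can recover them. Feldman, O'Donnell and Servedio [9] showed that an algorithm can nevertheless output a short list containing an approximation to them. We use their notion of accuracy.

**Definition 1** *A candidate $(\hat\pi,\hat p)$ is* $\epsilon$-accurate *if $|\hat\pi^i-\pi^i|\le\epsilon$ for all $i$, and $|\hat p^i_{j,\ell}-p^i_{j,\ell}|\le\epsilon$ for all $i,j,\ell$ with $\pi^i\ge\epsilon$. A* lister of length $L=L(n,\epsilon)$ *draws samples from $\mathbf Z$ and outputs at most $L$ candidates. For every choice of weights and components in the model, its output must include an $\epsilon$-accurate candidate with probability at least $2/3$.*

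The main technical theorem of [9] gives a lister, called WAM, of length $(n/\epsilon)^{O(k^3)}$. Remark 3 of that paper points out that WAM works in the pairwise model. The paper closes by asking whether the exponent of the resulting learning algorithm can be reduced to $O(k^2)$, $O(k)$ or $O(\log k)$.

This raises two questions about the list itself. How short can it be? And does full independence, which WAM never uses, allow a shorter one?

**1.2 Related work.** The distribution learning framework is due to Kearns et al. [13], and mixtures of two product distributions were learned in [7, 10]. Chen and Moitra [6] improved the running time for general fixed $k$ to $(n/\epsilon)^{O(k^2)}$. They also proved an $n^{\Omega(\sqrt k)}$ statistical query lower bound for small $\epsilon$. Both results concern approximating the distribution, which does not require approximating the parameters. Gordon et al. [11, 12] recover the parameters when sufficiently many coordinates separate all the components. We make no separation assumption.

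The product model is also known as the latent class model, and its representations are decompositions of a tensor into rank-one terms. Much is known about *generic* parameters, including identifiability [1] and the dimension of the binary model [5]. A lister must also handle the most degenerate distributions. Ballico, Bernardi and Santarsiero [3] describe the families of minimal decompositions of all tensors of rank at most three. For general $k$, the best dimension bound we know of that is uniform in $n$ is the $O(k^2)$ implicit in WAM.

The closest work in technique is the splitting theorem of Lovitz and Petrov [14], which bounds from below the linear span of a connected set of product tensors. Their proof uses matroid ear decompositions, and the fact that connectivity survives deletion of a tensor factor. We use versions of both ideas to bound transcendence degree. Our algorithm keeps WAM's plan of guessing a few coordinates and inferring the others from correlations. It also uses barycentric spanners [2], which Chen and Moitra [6] applied to product mixtures.

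**1.3 Our results.** Throughout, $k\ge2$ and $b\ge 2$ are fixed, and multiplicative constants may depend on them. So may the degree of "$\mathrm{poly}$". Lower bounds hold for all $\epsilon$ below a positive constant independent of $n$. Put
$$D(k)=\sum_{u=1}^{k-1}\bigl(2+\lfloor\log_2u\rfloor\bigr)=k\lceil\log_2k\rceil+k-2^{\lceil\log_2k\rceil},\qquad E(k)=\frac{(k-1)(k+2)}2 .$$
We have $D(1)=0$ and $k\log_2k\le D(k)\le k\log_2k+0.09k$.

**Theorem 1** *The binary product model has a lister of length $O(n^{k-1}\epsilon^{-D(k)})$ that runs in time $\mathrm{poly}(n/\epsilon)\log(1/\delta)$ and succeeds with probability $1-\delta$.*

*Conversely, for $n\ge k-1$ and each $0\le a\le k-1$, every lister has length $\Omega(n^a\epsilon^{-D(k-a)})$, regardless of its running time and sample size. In particular, length $O(n^\alpha\epsilon^{-\beta})$ is achievable if and only if $\alpha\ge k-1$ and $\beta\ge D(k)$.*

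**Theorem 2** *For $n\ge k-1$, the least possible length of a lister in the binary pairwise model is $\Theta(n^{k-1}\epsilon^{-E(k)})$. This length is achieved, with success probability $1-\delta$, in time $\mathrm{poly}(n/\epsilon)\log(1/\delta)$.*

*There is also a lister, with a longer list and the same success probability, that uses $O(\epsilon^{-6}\log(n/\delta))$ samples and $O(n^k\epsilon^{-6k^2}\log(n/\delta))$ arithmetic operations.*

Thus no replacement for WAM can run in time $(n/\epsilon)^{O(k)}$. For replacements that keep its pairwise guarantee, the best exponent of $n/\epsilon$ in the running time has order exactly $k^2$. Full independence lowers the exponent of $1/\epsilon$ as soon as $k\ge4$:

| $k$ | 2 | 3 | 4 | 5 | 6 | 8 | 16 |
|---|---|---|---|---|---|---|---|
| product, $D(k)$ | 2 | 5 | 8 | 12 | 16 | 24 | 64 |
| pairwise, $E(k)$ | 2 | 5 | 9 | 14 | 20 | 35 | 135 |

The main work is in the next theorem. A *fiber* of the product model is the set of all parameter settings with positive weights that generate one given distribution. Let $D_b(k)$ be the supremum of the dimensions of fibers, over all distributions and all $n$.

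**Theorem 3** *We have $D_2(k)=D(k)$, and this dimension is attained for every $n\ge\lceil\log_2k\rceil$. For every alphabet size $b$,*
$$(b-1)k\lfloor\log_bk\rfloor\le D_b(k)\le(b-1)k(\log_bk+2).$$

**Theorem 4** *Over a fixed alphabet of size $b$, the product model has a lister of length $O(n^\alpha\epsilon^{-\beta})$ if and only if $\alpha\ge k-1$ and $\beta\ge D_b(k)$. A polynomial time lister attains both exponents.*

Finally, short lists require many samples.

**Theorem 5** *Fix integers $t\ge1$ and $k\ge4$, let $m=\lfloor(k/4)^{1/t}\rfloor$, and let $n\ge m$. A lister for the binary product model that uses $O(\epsilon^{-t})$ samples has length $\Omega(\epsilon^{-km/4})$.*

Attaining the exponent $D(k)$ therefore requires $t\ge(1-o(1))\log k/\log\log k$.

Our lower bounds concern parameter lists. They do not restrict algorithms that only approximate the distribution. Also, our listers of optimal exponent use $\epsilon^{-C}\log(n/\delta)$ samples for a constant $C=C(k,b)$ that we do not bound explicitly.

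## 2 Overview of our approach

**2.1 Lists and fibers.** Samples cannot distinguish two points of one fiber, so a lister must cover most of that fiber. A fiber of dimension $d$ forces $\Omega(\epsilon^{-d})$ candidates. On $m$ binary coordinates there are $k(m+1)-1$ parameters and only $2^m-1$ observable degrees of freedom. Taking $m=\lceil\log_2k\rceil$ gives a fiber of dimension at least $D(k)$.

**2.2 Why no fiber is larger.** This count gives no upper bound, because the equations defining a special fiber may be highly redundant. We first show that it suffices to study complex decompositions of the uniform distribution. We then delete coordinates one at a time. If a deleted coordinate had many free parameters, deleting it creates many linear relations among the components. These relations split the components into smaller groups, called ears. There can be only $k-1$ splits, and in the binary case they cost at most $2+\lfloor\log_2u\rfloor$ parameters for $u=1,\dots,k-1$.

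**2.3 From fibers to algorithms.** For a constant number of coordinates, a compactness argument shows that all parameters consistent with sufficiently accurate statistics lie near a single fiber. They can therefore be covered by $O(\epsilon^{-d})$ candidates. For general $n$, we guess $k-1$ coordinates. The observed covariances then express all the parameters through those of a constant number of coordinates, with bounded coefficients.

**2.4 Outline.** Section 3 bounds the dimensions of fibers. Section 4 turns these bounds into listers, and Section 5 proves the lower bounds on length. Section 6 discusses open questions. The algorithm is in Appendix A, the standard geometric facts (F1)–(F5) are in Appendix B, and the remaining proofs are in Appendices C and D.

## 3 The Dimension of a Fiber

In Sections 3.1–3.3 we work over $\mathbf C$. Let $V_n=(\mathbf C^b)^{\otimes n}$, with $V_0=\mathbf C$. By a *product tensor* we mean $x=x_1\otimes\cdots\otimes x_n$, where the entries of each $x_j$ sum to $1$. The $x_j$ are the marginals of $x$, so the entries of $x$ and those of its factors generate the same field.

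For a subfield $K\subseteq\mathbf C$, write $\mathrm{td}_K(\cdot)$ for the transcendence degree over $K$ of the field generated by the entries of the listed objects. A subspace is *defined over $K$* if it has a basis with entries in $K$. This property is preserved by sums and intersections, and by images and preimages under matrices over $K$.

**3.1 Ears.** For a family of vectors $x^1,\dots,x^N$ and $P\subseteq[N]$, let $\langle x^P\rangle$ be the span of the $x^i$ with $i\in P$. Repeated vectors are allowed.

**Definition 2** *A nonempty family $x^1,\dots,x^N$ is* attached *to a subspace $\Lambda$ if*
$$\langle x^P\rangle\cap\bigl(\Lambda+\langle x^{[N]\setminus P}\rangle\bigr)\ne0\qquad\text{for every nonempty }P\subseteq[N].$$
*It is an* ear *on $\Lambda$ if its span meets $\Lambda$ nontrivially and the span of no proper subfamily does. Its* relation space *is $R=\{r\in\mathbf C^N:\sum_ir_ix^i\in\Lambda\}$.*

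By minimality, an ear is linearly independent, and every nonzero vector in its relation space has full support. That space is therefore one-dimensional.

**Lemma 6** *Suppose a family is attached to $\Lambda$, and its relation space has dimension $\rho$. Then its index set can be partitioned into $P_1,\dots,P_\rho$ so that each $P_l$ indexes an ear on*
$$\Lambda_l=\Lambda+\langle x^{P_1\cup\dots\cup P_{l-1}}\rangle .$$

**Proof:** As long as vectors remain, the definition of attachment says that their span meets the current space $\Lambda_l$ nontrivially. Let $P_l$ be a minimal subset of the remaining indices with this property. Then $\dim\Lambda_{l+1}=\dim\Lambda_l+|P_l|-1$. The number of parts is therefore $N-\dim\bigl((\Lambda+\langle x^{[N]}\rangle)/\Lambda\bigr)$, which equals $\rho$. ∎

**3.2 Removing one coordinate.** For positive integers $u,w,N$, define
$$h(u)=\lfloor(b-1)\log_bu\rfloor,\qquad g(u)=2b-2+h(u),\qquad G(w,N)=\sum_{u=w}^{w+N-2}g(u).$$
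The sum is empty when $N=1$. For $b=2$ we have $G(1,k)=D(k)$. The function $h$ is nondecreasing, $h(1)=0$, and
$$h(bu)=h(u)+b-1,\qquad h(ju)\ge h(u)+j-1\quad(j=1,\dots,b).\tag{1}$$
The last inequality holds because $(b-1)\log_bj\ge j-1$ on $[1,b]$, by concavity.

Say that a subspace has *width at most $w$* if it is contained in the span of $w$ product tensors.

**Proposition 7** *Let $\Lambda\subseteq V_n$ be defined over $K$ and have width at most $w$. Let $x^1,\dots,x^N$ be product tensors.*

*(A) If they form an ear on $\Lambda$, then*
$$\mathrm{td}_K(x^1,\dots,x^N)\le h(\dim\Lambda)+G(w,N).$$

*(B) If they are attached to $\Lambda$, with relation space of dimension $\rho$, then*
$$\mathrm{td}_K(x^1,\dots,x^N)\le h(\dim\Lambda)+G(w,N)-(2b-2)(\rho-1).$$

**Proof:** We use induction on $n$, for all $K,\Lambda,w,N$ at once. For $n=0$ the only product tensor is the scalar $1$, so (A) holds.

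**(A) for $n$ implies (B) for $n$.** Take the partition from Lemma 6. Put $N_l=|P_l|$ and $M_l=N_1+\dots+N_{l-1}$. Let $K_l$ be the field generated over $K$ by the first $l-1$ ears. Then $\Lambda_l$ is defined over $K_l$.

By (A), the first ear has transcendence degree at most $h(\dim\Lambda)+G(w,N_1)$ over $K$.

Now let $l\ge2$, and let $H\supseteq\Lambda$ be the span of $w$ product tensors. Adding the first $l-1$ ears to $H$ gives a space that contains $\Lambda_l$ and is spanned by $w+M_l$ product tensors. Its dimension is at most $w+M_l-1$, since the span of the first ear meets $H$ nontrivially. By (A), the transcendence degree of the $l$th ear over $K_l$ is at most
$$h(w+M_l-1)+G(w+M_l,N_l)=\sum_{u=w+M_l-1}^{w+M_l+N_l-2}g(u)\;-\;(2b-2).$$
These ranges of $u$, together with the range in $G(w,N_1)$, partition $\{w,\dots,w+N-2\}$. Transcendence degrees add in a tower of fields, so (B) follows.

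**(B) for $n-1$ implies (A) for $n$.** Write $x^i=a^i\otimes f^i$, where $a^i\in V_{n-1}$ is a product tensor and $f^i\in\mathbf C^b$. Choose $v=\sum_ic_ix^i\in\Lambda$ with all $c_i\ne0$. Its slices along the last coordinate are
$$v_\ell=\sum_ic_if^i_\ell\,a^i\in V_{n-1}\qquad(0\le\ell<b).$$
Let $\Lambda'$ be the smallest subspace *defined over $K$* that contains these slices. Put $u=\dim\Lambda$ and $u'=\dim\Lambda'\ge1$.

The span of all slices of all vectors in $\Lambda$ is defined over $K$. It has dimension at most $bu$ and width at most $w$. Hence $u'\le bu$, and $\Lambda'$ has width at most $w$.

*The first $n-1$ coordinates.* We check that $a^1,\dots,a^N$ is attached to $\Lambda'$. For nonempty $P$, the tensor
$$\sum_{i\in P}c_ix^i=v-\sum_{i\notin P}c_ix^i$$
is nonzero, because an ear is linearly independent. Any nonzero slice of it lies in both $\langle a^P\rangle$ and $\Lambda'+\langle a^{[N]\setminus P}\rangle$, as required. Let $R$ be the relation space of the $a^i$ with respect to $\Lambda'$, and let $\rho=\dim R\ge1$. By (B),
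$$\mathrm{td}_K(a^1,\dots,a^N)\le h(u')+G(w,N)-(2b-2)(\rho-1).\tag{2}$$

*The last coordinate.* Let $K'=K(a^1,\dots,a^N)$, and define
$$Q=\Bigl\{\sum_ie_i\otimes y^i\in R\otimes\mathbf C^b\;:\;\sum_ia^i\otimes y^i\in\Lambda\Bigr\},$$
where $e_1,\dots,e_N$ is the standard basis of $\mathbf C^N$. This space is defined over $K'$. It contains the nonzero vector $y^*=\sum_ie_i\otimes c_if^i$, because each $v_\ell$ lies in $\Lambda'$.

Let $\kappa$ be the codimension of $Q$ in $R\otimes\mathbf C^b$. Expand $y^*$ in a basis of $Q$ defined over $K'$. We recover $f^i$ by dividing $c_if^i$ by the sum of its entries. Thus every $f^i$ is a rational function over $K'$ of the *ratios* of the $b\rho-\kappa$ coefficients, and
$$\mathrm{td}_{K'}(f^1,\dots,f^N)\le b\rho-\kappa-1.\tag{3}$$

Adding (2) and (3), we see that it remains to prove
$$h(u')\le h(u)+\kappa-(b-1)+(b-2)(\rho-1).\tag{4}$$

*Case $\kappa\ge b$.* Since $Q\ne0$, we have $\rho\ge2$. The right side of (4) is then at least $h(u)+b-1=h(bu)\ge h(u')$.

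*Case $\kappa\le b-1$.* A proper subspace of $R\otimes\mathbf C^{j}$ fails to contain $R\otimes e$ for some standard basis vector $e$ of $\mathbf C^j$. Deleting that coordinate of $\mathbf C^j$ strictly lowers its codimension. Starting from $Q$ and doing this at most $\kappa$ times, we obtain a coordinate projection $\phi:\mathbf C^b\to\mathbf C^j$ with
$$j\ge b-\kappa\ge1,\qquad(\mathrm{id}\otimes\phi)Q=R\otimes\mathbf C^j.$$
Consider the subspace
$$W=\{z\in V_{n-1}:z\otimes\mathbf C^j\subseteq(\mathrm{id}\otimes\phi)\Lambda\}.$$
By the choice of $\phi$, it contains $\sum_ir_ia^i$ for every $r\in R$. In particular it contains every $v_\ell$. It is also defined over $K$, because $\Lambda$ and $\phi$ are. Minimality of $\Lambda'$ gives $\Lambda'\subseteq W$, and hence $ju'\le u$. By (1),
$$h(u)\ge h(ju')\ge h(u')+j-1\ge h(u')+b-\kappa-1,$$
which implies (4). ∎

**3.3 Reduction to the uniform distribution.** Let $\mathbb A$ be the complex affine space of settings $\theta=(\pi,p)$ with $\sum_i\pi^i=1$ and $\sum_\ell p^i_{j,\ell}=1$. Define
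$$\Phi(\theta)=\sum_i\pi^i\,p^i_1\otimes\cdots\otimes p^i_n.$$
Let $d(\theta)$ be the largest dimension of an irreducible component of $\Phi^{-1}(\Phi(\theta))$ through $\theta$. Call $\theta$ *non-cancelling* if no nonempty set of its weights sums to zero.

**Proposition 8** *Every non-cancelling $\theta\in\mathbb A$ satisfies $d(\theta)\le G(1,k)$.*

**Proof:** Let $q=(1/b,\dots,1/b)$ and $T=q^{\otimes n}$. Define $\theta_\tau$ by keeping the weights of $\theta$ and replacing each $p^i_j$ with $\tau p^i_j+(1-\tau)q$. For $\tau\ne0$, this applies the invertible matrix $\tau I+(1-\tau)q\mathbf 1^\top$ in every tensor factor. It is therefore an automorphism of $\mathbb A$ that carries fibers of $\Phi$ onto fibers of $\Phi$. So $d(\theta_\tau)=d(\theta)$ for $\tau\neq0$, and semicontinuity (F1) gives $d(\theta)\le d(\theta_0)$.

We have $\Phi(\theta_0)=T$. Choose a component of $\Phi^{-1}(T)$ through $\theta_0$ of dimension $d(\theta_0)$, and a generic point of it as in (F2). Write $\omega^i$ for the weights of this point and $x^i$ for its product tensors. The point is non-cancelling, since $\theta_0$ is.

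For nonempty $P$, the entries of $\sum_{i\in P}\omega^ix^i$ have nonzero sum, and this tensor equals $T-\sum_{i\notin P}\omega^ix^i$. Thus the $x^i$ are attached to the line $\langle T\rangle$, which is defined over $\mathbf Q$ and has width $1$. Let $\rho$ be the dimension of their relation space. Proposition 7(B) gives
$$\mathrm{td}_{\mathbf Q}(x^1,\dots,x^k)\le G(1,k)-(2b-2)(\rho-1).$$
The vector $\omega$ lies in the relation space, which is defined over $\mathbf Q(x^1,\dots,x^k)$, and it satisfies $\sum_i\omega^i=1$. It therefore adds at most $\rho-1$ to the transcendence degree. Hence $d(\theta_0)\le G(1,k)$. ∎

**Proof of Theorem 3:** Positive weights are non-cancelling. By Proposition 8, each fiber of the product model lies in a finite union of complex varieties of dimension at most $G(1,k)$. By (F2),
$$D_b(k)\le G(1,k)\le(b-1)k(\log_bk+2).$$

For the lower bound, the settings with positive weights on $m$ coordinates form a set of dimension $k-1+km(b-1)$. They map into a simplex of dimension $b^m-1$. By (F3), some fiber has dimension at least
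$$k+km(b-1)-b^m.$$
Appending uniform coordinates embeds this fiber in one for any $n\ge m$. For general $b$, take $m=\lfloor\log_bk\rfloor$. For $b=2$, take $m=\lceil\log_2k\rceil$, which gives $D(k)=G(1,k)$. ∎

**3.4 The pairwise model.** Here the parameters determine the marginals of $\mathbf Z$ on single coordinates and on pairs. A *pairwise fiber* is the set of all settings with positive weights that give prescribed values to these marginals.

**Proposition 9** *For $b=2$, every pairwise fiber has dimension at most $E(k)$.*

**Proof:** Define $\nu_j\in\mathbf R^k$ by $\nu^i_j=\sqrt{\pi^i}\,(p^i_{j,1}-\mathbf E[\mathbf Z_j])$. These vectors are orthogonal to $(\sqrt{\pi^i})_i$. For $j\ne j'$, the inner product $\nu_j\cdot\nu_{j'}=\mathrm{Cov}(\mathbf Z_j,\mathbf Z_{j'})$ is constant on the fiber.

For each $J\subseteq[n]$ of size at most $k-1$, consider the part of the fiber where $(\nu_j)_{j\in J}$ is a basis for the span of all the $\nu_j$. These finitely many parts cover the fiber. On each part, the weights and the basis vectors determine the other $\nu_j$ through their inner products, and so determine all the parameters.

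The weights range over $k-1$ dimensions. Given the weights and the preceding basis vectors, the $l$th basis vector satisfies $l$ independent affine equations. By (F3), the dimension is at most $k-1+\sum_{l=1}^{k-1}(k-l)=E(k)$. ∎

## 4 From Fibers to Lists

The next theorem passes from exact statistics to samples without losing anything in the exponent of $1/\epsilon$ in the list length. It is proved in Appendix C.

**Theorem 10** *Fix $k$, $b$ and either model. Suppose that all its fibers (pairwise fibers, in the pairwise model), for at most $k$ components and any number of coordinates, have dimension at most $d$. Then it has a lister of length $O(n^{k-1}\epsilon^{-d})$ that runs in time $\mathrm{poly}(n/\epsilon)\log(1/\delta)$ and succeeds with probability $1-\delta$.*

The function $D_b(k)$ is nondecreasing in $k$, since a component can be replaced by two copies of half the weight. So is $E(k)$. Combining Theorem 10 with Theorem 3 and Proposition 9 proves the upper bounds on length in Theorems 1, 2 and 4. The second lister in Theorem 2 is obtained by omitting one test from the same algorithm; see the end of Appendix C.

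## 5 Lower Bounds on List Length

All distances between parameter settings are in the maximum norm.

**Claim 11** *Suppose $M$ mixtures in the model generate the same distribution, have all weights at least $\epsilon$, and have parameters at mutual distance greater than $2\epsilon$. Then every lister has length at least $2M/3$.*

**Proof:** The output has the same law for all $M$ mixtures. The expected number of them for which it contains an accurate candidate is thus at least $2M/3$. No candidate is accurate for two of them. ∎

**5.1 The product model.** Fix $0\le a\le k-1$. Take a fiber of dimension $d=D_b(k-a)$ for $k-a$ components, on a constant number $m$ of coordinates. For $b=2$ we can take $m=\lceil\log_2(k-a)\rceil$, so that $m+a\le k-1$. By (F3), the fiber contains $\Omega(\epsilon^{-d})$ settings at mutual distance greater than $2b^a\epsilon$, with weights bounded below by a positive constant. Append $n-m$ uniform coordinates to every component.

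Choose appended coordinates $j_1<\dots<j_a$. Split the first component into $a+1$ pieces, by conditioning on which of these coordinates is the first to equal $0$, or on none being $0$. Each piece is a product distribution and receives at least a $b^{-a}$ fraction of the original weight. We now have $k$ components, and the distribution of the mixture is unchanged.

For one choice of coordinates, the resulting settings remain more than $2\epsilon$ apart. Different choices give settings at distance at least $1/2$. Indeed, in the $l$th piece, coordinate $j_l$ equals $0$ with probability $1$, while every other appended coordinate does so with probability at most $1/2$.

For $n\ge m+a$, Claim 11 gives length
$$\Omega\left(\binom{n-m}{a}\epsilon^{-d}\right)=\Omega\bigl(n^a\epsilon^{-D_b(k-a)}\bigr).$$
Taking $a=0$ with $n$ fixed forces $\beta\ge D_b(k)$. Taking $a=k-1$ with $\epsilon$ fixed forces $\alpha\ge k-1$. This proves the lower bounds in Theorems 1 and 4. ∎

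**5.2 The pairwise model.** Identify the alphabet with $\{-1,1\}$. Consider the set of positive weight vectors $\pi$ and nonzero vectors $\mu_1,\dots,\mu_{k-1}\in\mathbf R^k$ such that
$$|\mu^i_j|<\frac1{2k},\qquad\sum_i\pi^i\mu^i_j=0,\qquad\sum_i\pi^i\mu^i_j\mu^i_{j'}=0\quad(j\ne j').\tag{5}$$
Given $\pi,\mu_1,\dots,\mu_{j-1}$, the vector $\mu_j$ ranges over a nonempty open subset of a space of dimension $k-j$. The whole set therefore has dimension $E(k)$. By (F3), a fixed compact subset of it contains $\Omega(\epsilon^{-E(k)})$ points at mutual distance greater than $4\epsilon$. On that subset, the weights and the norms of the $\mu_j$ are bounded away from zero.

For each such point and each choice of coordinates $s_1<\dots<s_{k-1}$, define
$$\mathbf X^i(z)=2^{-n}\Bigl(1+\sum_j\mu^i_jz_{s_j}+\sum_{j<j'}\mu^i_j\mu^i_{j'}z_{s_j}z_{s_{j'}}\Bigr).$$
The expression in parentheses is at least $1-\frac12-\frac18>0$, so this is a distribution. Its Fourier coefficients show that its coordinates are pairwise independent, with mean $\mu^i_j$ at $s_j$ and mean zero elsewhere. By (5), the mixture is exactly uniform.

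Different choices of coordinates give parameters a constant distance apart. Claim 11 now gives length $\Omega\bigl(\binom n{k-1}\epsilon^{-E(k)}\bigr)$, which is the lower bound in Theorem 2. ∎

**5.3 Few samples.** With a limited sample, a lister must also cover mixtures that are merely close to uniform. Small means, with all moments up to order $t$ cancelling, give a much larger family of these. This leads to Theorem 5, which is proved in Appendix D.

## 6 Conclusions and Future Work

For fixed $k$, we have found the optimal exponents for the list produced by WAM, in both the binary product model and the binary pairwise model. Full independence reduces the exponent of $1/\epsilon$ from about $k^2/2$ to about $k\log_2k$.

Three questions remain.

1. Can a list for the product model be computed in time $(n/\epsilon)^{O(k\log k)}$? This would match our lower bound, and it calls for a quantitative form of Proposition 7.
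2. What is the optimal length in the product model when $n$ and $1/\epsilon$ grow together? Theorem 1 shows that each exponent is optimal, but not that both worst cases occur at once.
3. What is the exact value of $D_b(k)$ for $b\ge3$?

## A The listing algorithm

Assume $0<\epsilon\le1/2$, and set
$$r=b(k-1),\qquad s=(b+1)(k-1),\qquad A=2^r,\qquad\eta=\frac{\epsilon}{4A},\qquad\xi=\frac{\epsilon^3}{4A^3}.$$
We may assume $n\ge s$, by appending constant coordinates.

A *feature* is a pair $\alpha=(j,\ell)$, with indicator $\mathbf 1[\mathbf Z_j=\ell]$. We say that $\alpha$ is in a set of coordinates if $j$ is. Write $m_\alpha$ for the mean of the indicator, and $c_{\alpha\beta}$ for the covariance of two indicators.

Let $\Theta$ be the compact set of real parameter settings on $s$ coordinates, with zero weights allowed. For $\theta\in\Theta$, let $\Psi(\theta)$ be its vector of *statistics*. This is the joint distribution in the product model, and the marginals on single coordinates and pairs in the pairwise model. In both cases $\Psi$ is a polynomial map.

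For $I\subseteq[k]$, let $\mathrm{pr}_I(\theta)$ consist of all the weights and the parameters of the components in $I$. With the integer $C$ supplied by Lemma 13, put
$$Y_I(y)=\bigl\{\mathrm{pr}_I(\theta):\ \theta\in\Theta,\ \|\Psi(\theta)-y\|_\infty\le\eta^C,\ \pi^i\ge\eta\text{ for all }i\in I\bigr\}.$$

**Algorithm:**

1. Draw enough samples that, with probability $1-\delta$, all empirical means $\hat m_\alpha$ and covariances $\hat c_{\alpha\beta}$ have error at most $\xi$, and the statistics on every set of $s$ coordinates have error at most $\eta^C$.

2. For every $J\subseteq[n]$ of size $k-1$, perform Steps 3–6.

3. For each feature $\alpha$ outside $J$, form the vector $\hat c_\alpha=(\hat c_{\alpha\beta})_{\beta\text{ in }J}\in\mathbf R^r$. Use Lemma 12 to find a set $B$ of at most $r$ features outside $J$, and coefficients with
$$\hat c_\alpha=\sum_{\gamma\in B}\lambda_{\alpha\gamma}\hat c_\gamma,\qquad\sum_{\gamma\in B}|\lambda_{\alpha\gamma}|\le A-1.$$

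4. Choose a set $S$ of $s$ coordinates containing $J$ and the coordinates of $B$. Let $y$ be the empirical statistics on $S$.

5. For each $I\subseteq[k]$, cover the unit cube containing $\mathrm{pr}_I(\Theta)$ by a grid of side $\eta$. Keep the cells that meet $Y_I(y)$. A corner of each kept cell gives a candidate on $S$, with arbitrary values for the components outside $I$.

6. Extend each candidate to the features $\alpha$ outside $S$ by
$$\hat p^i_\alpha=\hat m_\alpha+\sum_{\gamma\in B}\lambda_{\alpha\gamma}(\hat p^i_\gamma-\hat m_\gamma),$$
and output it.

## B Geometric necessities

We use the following standard facts. See [15, Chapter I] for the complex statements, [4, Chapter 2] for the real ones, and [16, Chapter 5] for (F5).

**(F1)** For a polynomial map $\Phi$ between complex affine spaces and any integer $d$, the set of points $\theta$ at which $\Phi^{-1}(\Phi(\theta))$ has local dimension at least $d$ is Zariski closed.

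**(F2)** An irreducible component $W$ of a complex variety defined over $\mathbf Q$ has a *generic point*. This is a complex point of transcendence degree $\dim W$ over $\mathbf Q$ at which a rational polynomial vanishes only if it vanishes on all of $W$. Also, the real points of a complex variety of dimension $d$ form a set of real dimension at most $d$.

**(F3)** Semialgebraic maps do not increase dimension, and injective ones preserve it. If $X\to Y$ is a semialgebraic surjection whose fibers have dimension at most $e$, then $\dim X\le\dim Y+e$. Equality holds if all fibers have dimension $e$. A semialgebraic set of dimension $d$ contains a smooth $d$-dimensional submanifold. It therefore has a compact subset that, for all small $\epsilon$, contains $\Omega(\epsilon^{-d})$ points at mutual distance greater than $\epsilon$.

**(F4)** Every first-order formula over the ordered field $\mathbf R$ is equivalent to a quantifier-free one. A positive semialgebraic function of $\eta\in(0,1/2]$ exceeds some fixed power of $\eta$ for all sufficiently small $\eta$.

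**(F5)** A semialgebraic subset of $[0,1]^N$ of dimension at most $d$ can be covered by $O(\eta^{-d})$ cubes of side $\eta\le1$. The constant depends only on $N$ and on the number and degrees of the defining polynomials.

We also need a simple form of barycentric spanner [2].

**Lemma 12** *Every finite family in $\mathbf R^r$ has a subfamily of at most $r$ vectors in terms of which each member is a linear combination with coefficients of $\ell_1$ norm at most $2^r-1$. For fixed $r$, the subfamily and the coefficients can be found with a linear number of arithmetic operations.*

**Proof:** Use induction on $r$, the case $r=0$ being trivial. If all first coordinates vanish, discard that coordinate. Otherwise choose $v_0$ whose first coordinate has the largest absolute value. Eliminate the first coordinate of each $v$ by subtracting $\lambda_vv_0$, where $|\lambda_v|\le1$. Apply the induction hypothesis to the resulting vectors and substitute back. The coefficient norm is at most $2(2^{r-1}-1)+1$. ∎

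## C Proof of Theorem 10

**Lemma 13** *Under the hypothesis of Theorem 10, there is a positive integer $C$ such that, for all $0<\eta\le1/2$, all $y$ and all $I$, the set $Y_I(y)$ meets $O(\eta^{-d})$ grid cells of side $\eta$.*

**Proof:** Call $\zeta\in(0,1]$ *good for $\eta$* if for every $y$ there is a $z\in\Psi(\Theta)$ such that
$$\|\Psi(\theta)-y\|_\infty\le\zeta\quad\Longrightarrow\quad\mathrm{dist}\bigl(\theta,\Psi^{-1}(z)\bigr)<\eta/2\qquad\text{for all }\theta\in\Theta.$$
The point $z$ need not equal $y$.

We claim that some $\zeta$ is good. Otherwise, take $\zeta_l\to0$ and points $y_l$ for which no $z$ works. Each $y_l$ is within $\zeta_l$ of the compact set $\Psi(\Theta)$, so along a subsequence $y_l\to z\in\Psi(\Theta)$. Since this $z$ fails for each $y_l$, there are $\theta_l\in\Theta$ with $\Psi(\theta_l)\to z$ that stay at distance at least $\eta/2$ from $\Psi^{-1}(z)$. But a limit point of the $\theta_l$ lies in $\Psi^{-1}(z)$, a contradiction.

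The supremum of the good values is thus a positive nondecreasing function of $\eta$, and it is semialgebraic by (F4). Any positive value below a good value is good. By (F4) and monotonicity, there is an integer $C$ such that $\eta^C$ is good for every $\eta\le1/2$.

Given $y$, take the corresponding $z$. Then $Y_I(y)$ lies within $\eta/2$ of
$$F_I(z)=\{\mathrm{pr}_I(\theta):\ \theta\in\Psi^{-1}(z),\ \pi^i>0\text{ for all }i\in I\}.$$
Split $F_I(z)$ according to the support $I'\supseteq I$ of $\pi$. Each piece is a linear image of a fiber for $|I'|$ components, so $\dim F_I(z)\le d$. By (F4), the sets $F_I(z)$ have descriptions of bounded complexity. Now (F5) gives the bound, uniformly in $z$. ∎

**Length and running time.** By Lemma 13, each $J$ contributes $O(\epsilon^{-d})$ candidates. The length is therefore $O(n^{k-1}\epsilon^{-d})$. By Hoeffding's inequality and a union bound, Step 1 needs $O((\xi^{-2}+\eta^{-2C})\log(n/\delta))$ samples.

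Each grid in Step 5 has dimension at most $k+kbs$. The test for one cell is a fixed first-order formula in $y$, $\eta$ and the corner of the cell. By (F4), it takes a constant number of arithmetic operations and comparisons. The total time is $\mathrm{poly}(n/\epsilon)\log(1/\delta)$.

**Correctness.** Suppose Step 1 succeeds. For each feature define $\nu_\alpha\in\mathbf R^k$ by
$$\nu^i_\alpha=\sqrt{\pi^i}\,(p^i_\alpha-m_\alpha).$$
These vectors are orthogonal to $(\sqrt{\pi^i})_i$, so they lie in a space of dimension $k-1$. Pairwise independence gives $\nu_\alpha\cdot\nu_\beta=c_{\alpha\beta}$ for features on different coordinates.

Apply Lemma 12 to the $\nu_\alpha$ within this space. It gives a set $B_0$ of at most $k-1$ features whose vectors express every $\nu_\alpha$ with coefficient norm at most $A$. Consider an iteration in which $J$ contains the coordinates of $B_0$.

Fix a feature $\alpha$ outside $J$, and put
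$$e=\nu_\alpha-\sum_{\gamma\in B}\lambda_{\alpha\gamma}\nu_\gamma.$$
By Step 3, $|e\cdot\nu_\beta|\le A\xi$ for every feature $\beta$ in $J$. On the other hand, $e$ is a combination of the $\nu_\beta$ with $\beta\in B_0$, with coefficient norm at most $A^2$. Taking the inner product of this combination with $e$ gives
$$\|e\|_2^2\le A^3\xi=\epsilon^3/4.$$
Whenever $\pi^i\ge\epsilon$, it follows that
$$\Bigl|p^i_\alpha-m_\alpha-\sum_{\gamma\in B}\lambda_{\alpha\gamma}(p^i_\gamma-m_\gamma)\Bigr|=\frac{|e^i|}{\sqrt{\pi^i}}\le\frac\epsilon2.\tag{6}$$

Take $I=\{i:\pi^i\ge\eta\}$. The true parameters on $S$ project into $Y_I(y)$, so Step 5 produces an $\eta$-accurate candidate on $S$. By (6), its extension has error at most $\epsilon/2+A\xi+A\eta\le\epsilon$ on every component of weight at least $\epsilon$. This proves Theorem 10. ∎

**The second lister in Theorem 2.** Keep every cell in Step 5. The correctness proof is unchanged, and only the means and covariances need to be estimated. This takes $O(\epsilon^{-6}\log(n/\delta))$ samples. For $b=2$ each grid has dimension at most $k+6k(k-1)\le6k^2$, and extending a candidate takes $O(n)$ operations. The total is $O(n^k\epsilon^{-6k^2}\log(n/\delta))$ arithmetic operations. ∎

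## D Proof of Theorem 5

Use the alphabet $\{-1,1\}$, and make all coordinates after the first $m$ uniform in every component. Let $M=\sum_{l=1}^t\binom ml$, so that $M\le m^t\le k/4$. Define
$$\psi(\mu)=\Bigl(\prod_{j\in S}\mu_j\Bigr)_{S\subseteq[m],\ 1\le|S|\le t}\in\mathbf R^M.$$

The vectors $\psi(z)$, for $z\in\{-1,1\}^m$, span $\mathbf R^M$ and have average zero. So the origin is interior to their convex hull. Steinitz's theorem [8] says that an interior point of the convex hull of a set in $\mathbf R^M$ is interior to the convex hull of at most $2M$ of its points. Use the corresponding points $z$, repeated if necessary, as the mean vectors of the first $2M$ components.

Give each of the remaining $k-2M\ge k/2$ components a small constant weight $w>0$ and an arbitrary mean vector in $[-1,1]^m$. Call these components *free*. If $w$ is small enough, then for every choice of the free means we can choose nonnegative weights for the first $2M$ components so that
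$$\sum_i\pi^i=1,\qquad\sum_i\pi^i\psi(\mu^i)=0.$$

Now multiply every mean vector by $\sqrt\epsilon$. In the resulting product mixture $\mathbf Z$, the moments $\mathbf E[\prod_{j\in S}\mathbf Z_j]$ vanish for $1\le|S|\le t$. Those of higher order have magnitude at most $\epsilon^{(t+1)/2}$, and vanish unless $S\subseteq[m]$. Writing $\mathbf U$ for the uniform distribution, Parseval's identity gives
$$\mathrm{KL}(\mathbf Z\|\mathbf U)\le\chi^2(\mathbf Z\|\mathbf U)\le2^m\epsilon^{t+1}.$$

By Pinsker's inequality, $O(\epsilon^{-t})$ samples from $\mathbf Z$ and from $\mathbf U$ are at total variation distance $O(\sqrt\epsilon)$. For small $\epsilon$, the lister run on uniform samples therefore outputs an accurate candidate for each such mixture with probability at least $1/2$.

Let the scaled free means range over a grid of spacing $5\epsilon$ in $[-\sqrt\epsilon,\sqrt\epsilon]$. There are at least $km/2$ such means, so this gives $\Omega(\epsilon^{-km/4})$ mixtures. Once $\epsilon\le w$, no candidate is accurate for two of them. Counting as in Claim 11 proves the theorem. ∎
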